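\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand\Ex{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\Q{{\mathbb Q}}
\newcommand\R{{\mathbb R}}
\newcommand\W{{\mathbb W}}
\newcommand\Y{{\mathbb Y}}
\newcommand\cC{{\mathcal C}}
\newcommand\cD{{\mathcal D}}
\newcommand\cF{{\mathcal F}}
\newcommand\cH{{\mathcal H}}
\newcommand\cK{{\mathcal K}}
\newcommand\cL{{\mathcal L}}
\newcommand\cP{{\mathcal P}}
\newcommand\eps{\varepsilon}
\newcommand\norm[1]{\|#1\|}
\newcommand\bra[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Beta Laguerre processes at high temperature: large deviations and the exact time range of the mean-field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
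\maketitle

\begin{abstract}
Beta Laguerre processes are systems of $N$ nonnegative diffusions with logarithmic repulsion. In the high temperature regime $\beta N\to2c\in(0,\infty)$, with $\alpha>1/2$ fixed, Trinh and Trinh proved under moment conditions that the empirical measure process converges on every fixed time interval. For the same parameters, we assume only that the deterministic initial empirical measures converge weakly. We show that the convergence is uniform on $[0,T_N]$, where $T_N\ge1$, if and only if $\log T_N=o(N)$. We also find the almost sure limit of the maximal error when $T_N$ grows exponentially. The proof rests on a full sample path large deviation principle with an explicit rate function, which we establish for the same initial data. Its lower bound comes from forces that depend only on time and on the rank of a particle.
\end{abstract}

\section{Introduction}

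Given $\alpha>1/2$, $\beta>0$ and independent standard Brownian motions $b_1,\dots,b_N$, the beta Laguerre process $0\le\lambda_1(t)\le\dots\le\lambda_N(t)$ evolves according to
\begin{equation}\label{SDE}
d\lambda_i=\sqrt{2\lambda_i}\,db_i+\Big(\alpha-\lambda_i+\frac\beta2\sum_{j:j\ne i}\frac{2\lambda_i}{\lambda_i-\lambda_j}\Big)dt,\qquad i=1,\dots,N.
\end{equation}
Its construction is recalled in Sect.~2. Initial data are deterministic throughout. The equilibrium law is the beta Laguerre ensemble ($\beta$LE), whose density is proportional to
\begin{equation}\label{BLE}
\prod_{i<j}|\lambda_j-\lambda_i|^\beta\prod_{i=1}^N\lambda_i^{\alpha-1}e^{-\lambda_i}.
\end{equation}

Let $\alpha$ be fixed and $\beta N\to2c\in(0,\infty)$. In this high temperature regime, the empirical measure of the $\beta$LE converges to an absolutely continuous law $\nu_{\alpha,c}$ \cite{ABMV,TT-static}. It also satisfies a large deviation principle (LDP) at speed $N$, whose rate function we call $\cF$. By general results on mean-field Gibbs measures \cite{GZ19,LW}, $\cF$ is the free energy
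\begin{equation}\label{free}
\cF(\mu)=H(\mu\mid\mathrm{Gamma}(\alpha,1))-c\iint\log|x-y|\,d\mu(x)d\mu(y)-\mathrm{const}.
\end{equation}
Here $H$ is relative entropy, $\cF=\infty$ when $H=\infty$, and the constant makes $\min\cF=0$.

This paper concerns the empirical measure process $\mu^{(N)}_t=N^{-1}\sum_i\delta_{\lambda_i(t)}$. The main theorem of Trinh and Trinh \cite{TT} states that it converges in probability, uniformly on each fixed interval $[0,T]$, if all initial moments converge and their limits satisfy a condition of Carleman type. The limit solves
\begin{equation}\label{MV}
\bra{\mu_t,f}=\bra{\mu_0,f}+\int_0^t\cL(\mu_s,f)\,ds,\qquad f\in C_c^\infty(\R_{\ge0}),
\end{equation}
where $\bra{\mu,f}=\int f\,d\mu$, test functions need not vanish at $0$, and
\begin{equation}\label{L}
\cL(\mu,f)=\bra{\mu,xf''+(\alpha-x)f'}+c\iint\frac{xf'(x)-yf'(y)}{x-y}\,d\mu(x)d\mu(y).
\end{equation}
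Nakano, Trinh and Trinh later obtained Gaussian fluctuations of the moment processes \cite{NTT1} and described the limit through the Markov--Krein transform \cite{NTT2}.

Our aim is to determine how long the approximation $\mu_t^{(N)}\approx\mu_t$ lasts, and how unlikely its failure is. Let $d$ be the L\'evy--Prokhorov metric on the space $\cP(\R_{\ge0})$ of probability measures on $[0,\infty)$.

\begin{theorem}\label{thm:time}
Let $\alpha>1/2$ be fixed, let $\beta N\to2c\in(0,\infty)$, and assume that $\mu_0^{(N)}$ converges weakly to a probability measure $\mu_0$. Then \eqref{MV} has a unique continuous $\cP(\R_{\ge0})$-valued solution $(\mu_t)_{t\ge0}$. If $T_N\to\infty$ and $N^{-1}\log T_N\to\kappa\in[0,\infty)$, then almost surely
\begin{equation}\label{limit}
\lim_{N\to\infty}\ \sup_{0\le t\le T_N}d(\mu^{(N)}_t,\mu_t)=r(\kappa):=\max\{d(\mu,\nu_{\alpha,c}):\cF(\mu)\le\kappa\}.
\end{equation}
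Moreover $r(0)=0$, and $r(\kappa)>0$ for $\kappa>0$. Consequently, for any sequence $T_N\ge1$, the supremum in \eqref{limit} tends to zero in probability if and only if $\log T_N=o(N)$.
\end{theorem}

Almost sure statements hold for every joint realization of the systems of different sizes. Theorem~\ref{thm:time} will be deduced from our second main result.

\begin{theorem}\label{thm:LDP}
Let $\alpha$, $\beta$ and $\mu^{(N)}_0$ be as in Theorem~\ref{thm:time}, and let $T>0$. Then $(\mu_t^{(N)})_{t\le T}$ satisfies the LDP in $\cC([0,T],\cP(\R_{\ge0}))$ at speed $N$. The rate function is good. It is infinite at paths $\gamma$ with $\gamma_0\ne\mu_0$, and otherwise equals
\begin{equation}\label{I}
I(\gamma)=\sup_f\Big\{\bra{\gamma_T,f_T}-\bra{\gamma_0,f_0}-\int_0^T\Big(\bra{\gamma_t,\partial_tf_t+x(f_t')^2}+\cL(\gamma_t,f_t)\Big)dt\Big\},
\end{equation}
where $f$ ranges over $C_c^\infty([0,T]\times\R_{\ge0})$. It has exactly one zero, the solution of \eqref{MV}.
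\end{theorem}

Rate functions of this form go back to Dawson and G\"artner \cite{DG}, who treated regular interactions. For logarithmic repulsion on the line with nonvanishing noise, Fontbona \cite{Fontbona} proved the upper bound and partial lower bounds. We know of no earlier matching lower bound in the literature for \eqref{SDE} at high temperature.

At fixed $\beta$ the speed is $N^2$ and more is known. After the upper bounds of \cite{CDG}, Guionnet and Zeitouni \cite{GZ} proved the LDP for Dyson's Brownian motion with $\beta=1,2$. Guionnet and Huang \cite{GH} proved it for the square roots of Laguerre processes, for $\beta\ge1$, with bounded initial second moments and a restriction on the repulsion from the origin. Our proof also covers the regime $\beta N\to\infty$ (Corollary~\ref{cor:general}). For $\alpha>1/2$ it extends their LDP to every $\beta>0$ and removes the moment condition. A recent approach through Hamilton--Jacobi equations, for Lipschitz drifts and vanishing noise, is given in \cite{Pesce}. Uniform-in-time estimates for Dyson-type systems, with the supremum over time outside the expectation, appear in \cite{GLM}.

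The difficulty in the lower bound is to steer the particles along a path of finite cost that may be very irregular. The works \cite{GZ,GH} approximate such a path by smoother ones. We instead write its force as a function of time and quantile, and apply that force to the particles according to rank. The main step, Theorem~\ref{thm:stable}, shows that every square integrable force of this kind determines at most one weak solution, with no assumption of moments, entropy or regularity.

Several ingredients are known. The monotonicity behind Theorem~\ref{thm:stable} is the displacement convexity of entropy and of one-dimensional logarithmic energy \cite{McCann,CFP}, used for mean-field limits in \cite{BO,GLM}. Deriving a lower bound from uniqueness for a controlled limit is the scheme of \cite{BDF}. Our upper bound is the exponential martingale argument of \cite{KOV,CDG}. The passage to exponential times follows ideas of Freidlin and Wentzell \cite{FW}; see \cite{DG2} for regular mean-field models. As in \cite{TT}, the range $\alpha\le1/2$ is not treated.

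Sect.~2 recalls the processes. Sect.~3 proves Theorem~\ref{thm:LDP}, and Sect.~4 proves Theorem~\ref{thm:time}. Two technical lemmas are proved in the appendices.

\section{Beta Laguerre processes}

\subsection{The radial Dunkl process of type B}

Let $\W=\{y\in\R^N:0\le y_1\le\dots\le y_N\}$ and $k_1,k_2>0$. We use two published facts. First, from every starting point in $\W$, the system
\begin{equation}\label{Dunkl}
dY_i=db_i+\Big(\frac{k_1}{Y_i}+k_2\sum_{j:j\ne i}\Big[\frac1{Y_i-Y_j}+\frac1{Y_i+Y_j}\Big]\Big)dt
\end{equation}
has a unique strong $\W$-valued solution for all times. It is the radial Dunkl process, and it lies in the interior of $\W$ at almost every time (\cite{Demni}, which builds on \cite{CL}). In particular $Y$ is Markov, and $L^{-1/2}Y(L\,\cdot)$ is again such a process for every $L>0$. Second, if $Y(0)=0$, then $Y(1)$ has density proportional to
\[
e^{-|y|^2/2}\prod_iy_i^{2k_1}\prod_{i<j}(y_j^2-y_i^2)^{2k_2}
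\]
on $\W$ \cite{RV}.

\subsection{From Dunkl processes to Laguerre processes}

Take $k_1=\alpha-1/2$ and $k_2=\beta/2$. The beta Laguerre process of \cite{TT} is
\begin{equation}\label{change}
\lambda_i(t)=\tfrac12e^{-t}\,Y_i(e^t-1)^2.
\end{equation}
It is a time-homogeneous Markov process, and it solves \eqref{SDE} for a new family of Brownian motions. By the second fact, if $Y(0)=0$ then $(Y_i(1)^2/2)_{i\le N}$ has the law \eqref{BLE}.

\section{Large deviations of the empirical measure process}

\subsection{Assumptions}

In this section $\alpha=\alpha_N>1/2$ and $\beta=\beta_N>0$ may both vary. We introduce a scale $\theta_N>0$ and put
\[
Z_i=\sqrt{\theta_N}\,Y_i,\qquad \rho^{(N)}_t=\frac1{2N}\sum_{i=1}^N\big(\delta_{Z_i(t)}+\delta_{-Z_i(t)}\big),\qquad v_N=\frac N{\theta_N}.
\]
Let $\cP_{\rm sym}$ be the space of symmetric probability measures on $\R$, and let $\Y=\cC([0,T],\cP_{\rm sym})$. We assume the following.

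\medskip
\textbf{A1.} There are $\theta,k\in[0,\infty)$ and $c\in(0,\infty)$ such that
\[
\theta_N\to\theta,\qquad k_N:=\theta_N(\alpha_N-\tfrac12)\to k,\qquad c_N:=\tfrac12\theta_N\beta_NN\to c.
\]

\textbf{A2.} The measures $\rho_0^{(N)}$ converge weakly to some $\sigma\in\cP_{\rm sym}$.

\medskip
The high temperature regime is the case $\theta_N=1$. In all cases $v_N\to\infty$.

For $\rho\in\cP_{\rm sym}$ and an odd $C^1$ function $g$ with bounded derivative, set
\[
A(\rho,g)=\frac\theta2\bra{\rho,g'}+k\int\frac{g(x)}x\,d\rho(x)+c\iint\frac{g(x)-g(y)}{x-y}\,d\rho(x)d\rho(y),
\]
with the quotients extended by continuity. Each quotient is an average of $g'$ over a segment. Hence
\begin{equation}\label{m}
A(\rho,g)=\bra{m_\rho,g'}\quad\text{for a positive measure $m_\rho$ of mass }K:=\theta/2+k+c.
\end{equation}
Let $\cD$ consist of the functions in $C_c^\infty([0,T]\times\R)$ that are even in $x$. For $\rho\in\Y$ and $\phi\in\cD$, define
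\begin{align*}
\ell(\rho,\phi)&=\bra{\rho_T,\phi_T}-\bra{\rho_0,\phi_0}-\int_0^T\big(\bra{\rho_t,\partial_t\phi_t}+A(\rho_t,\phi_t')\big)dt,\\
\Lambda(\rho,\phi)&=\ell(\rho,\phi)-\frac12\int_0^T\bra{\rho_t,(\phi'_t)^2}\,dt.
\end{align*}
Both are bounded and continuous in $\rho$. Put $J_\sigma(\rho)=\sup_{\phi\in\cD}\Lambda(\rho,\phi)$ if $\rho_0=\sigma$, and $J_\sigma(\rho)=\infty$ otherwise. This function is nonnegative and lower semicontinuous.

\begin{theorem}\label{thm:rho}
Under \textbf{A1} and \textbf{A2}, the sequence $\rho^{(N)}$ satisfies the LDP in $\Y$ at speed $v_N$ with good rate function $J_\sigma$. This function has exactly one zero.
\end{theorem}

\subsection{The upper bound}

Let $A_N$ be defined like $A$, with $(\theta,k,c)$ replaced by $(\theta_N-\frac{c_N}N,\,k_N-\frac{c_N}{2N},\,c_N)$. Then $|A_N(\rho,g)-A(\rho,g)|\le o(1)\norm{g'}_\infty$ uniformly in $\rho$. For $\phi\in\cD$, It\^o's formula gives
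\begin{equation}\label{Ito}
d\bra{\rho_t^{(N)},\phi_t}=\big(\bra{\rho^{(N)}_t,\partial_t\phi_t}+A_N(\rho_t^{(N)},\phi_t')\big)dt+dM_t,
\end{equation}
where
\[
M_t=\frac{\sqrt{\theta_N}}N\sum_i\int_0^t\phi_s'(Z_i)\,db_i,\qquad [M]_t=\frac1{v_N}\int_0^t\bra{\rho_s^{(N)},(\phi_s')^2}\,ds.
\]
Indeed, after symmetrization in $i$ and $j$, the interaction contributes
\[
\frac{c_N}{2N^2}\sum_{i\ne j}\Big[\frac{\phi'(Z_i)-\phi'(Z_j)}{Z_i-Z_j}+\frac{\phi'(Z_i)+\phi'(Z_j)}{Z_i+Z_j}\Big].
\]
This is $c_N$ times the double integral in $A$, minus the diagonal terms $\frac{c_N}{2N}\bra{\rho^{(N)},\phi''+\phi'/x}$. In particular,
\begin{equation}\label{ellM}
\ell(\rho^{(N)},\phi)=M_T+o(1),
\end{equation}
with a deterministic bound on the error.

\begin{lemma}\label{lem:upper}
For every closed $C\subset\Y$,
\[
\limsup_{N\to\infty} v_N^{-1}\log\Prob(\rho^{(N)}\in C)\le-\inf_CJ_\sigma.
\]
\end{lemma}

\begin{proof}
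The variable $\exp(v_NM_T-\frac12v_N^2[M]_T)$ has mean one. By \eqref{ellM} it equals $\exp(v_N(\Lambda(\rho^{(N)},\phi)+o(1)))$. Markov's inequality and the continuity of $\Lambda$ show that the balls $U(\rho,\delta)$ in $\Y$ satisfy
\[
\lim_{\delta\to0}\limsup_{N\to\infty}v_N^{-1}\log\Prob(\rho^{(N)}\in U(\rho,\delta))\le-\Lambda(\rho,\phi).
\]
If $\rho_0\ne\sigma$, the left side is $-\infty$ by \textbf{A2}. It is therefore at most $-J_\sigma(\rho)$ in all cases. A finite covering gives the bound for compact sets, and exponential tightness (Lemma~\ref{lem:tight}) extends it to closed sets.
\end{proof}

\subsection{The quantile method}

For $\rho\in\Y$, let $F_t$ be the distribution function of $\rho_t$, and let $X_t(q)=\inf\{x:F_t(x)\ge q\}$, $0<q<1$, be its quantile function. Recall that under weak convergence, quantile functions converge at every continuity point of the limit. Consider the Hilbert space
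\[
\cH=\{h\in L^2([0,T]\times(0,1)):h_t(1-q)=-h_t(q)\text{ a.e.}\}.
\]
We write $\norm\cdot_\cH$ for its norm and $\norm\cdot_2$ for the norm of $L^2(0,1)$. For $\phi\in\cD$, the function $G_\rho\phi(t,q)=\phi_t'(X_t(q))$ belongs to $\cH$. By dominated convergence, it depends continuously on $\rho$.

\begin{definition}
A path $\rho\in\Y$ is \emph{driven by} $h\in\cH$ if $\ell(\rho,\phi)=(h,G_\rho\phi)_\cH$ for all $\phi\in\cD$.
\end{definition}

\begin{lemma}\label{lem:Riesz}
If $\rho_0=\sigma$, then $J_\sigma(\rho)=\min\{\frac12\norm h_\cH^2:\rho\text{ is driven by }h\}$, with $\min\emptyset=\infty$.
\end{lemma}

\begin{proof}
We have $\Lambda(\rho,\phi)=\ell(\rho,\phi)-\frac12\norm{G_\rho\phi}_\cH^2$. If $h$ drives $\rho$, this is at most $\frac12\norm h_\cH^2$. Conversely, suppose $J_\sigma(\rho)<\infty$. Optimizing over multiples of $\phi$ gives $|\ell(\rho,\phi)|\le\sqrt{2J_\sigma(\rho)}\,\norm{G_\rho\phi}_\cH$. The Riesz representation theorem now provides a driving $h$ of norm at most $\sqrt{2J_\sigma(\rho)}$.
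\end{proof}

The next result is the core of the paper.

\begin{theorem}\label{thm:stable}
Let $\rho$ and $\tilde\rho$ be driven by $h$ and $\tilde h$, and assume $\rho_0=\tilde\rho_0$. Then their quantile functions satisfy
\[
\norm{X_t-\tilde X_t}_2\le\int_0^t\norm{h_s-\tilde h_s}_2\,ds,\qquad 0\le t\le T.
\]
\end{theorem}

Neither $X_t$ nor $\tilde X_t$ is assumed integrable. We prepare the proof by smoothing. Let $\xi$ be a standard Gaussian variable and let $\eta_\eps$ be the density of $\eps\xi$. Denote the density, distribution function and quantile function of $\rho_t*\eta_\eps$ by $\rho^\eps_t$, $F_t^\eps$ and $X_t^\eps$. For $\rho$ driven by $h$, put
\[
B_t(g)=A(\rho_t,g)+\int_0^1h_t(q)\,g(X_t(q))\,dq.
\]
By Lemma~\ref{lem:smooth}, $X_t^\eps(q)$ is absolutely continuous in $t$, its derivative is integrable on $[0,T]\times(0,1)$, and for almost every $t$,
\begin{equation}\label{chain}
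\int_0^1p(X_t^\eps)\,\partial_tX_t^\eps\,dq=B_t(p*\eta_\eps)\quad\text{for all bounded odd Borel functions $p$.}
\end{equation}

\begin{lemma}\label{lem:atoms}
If $\rho$ is driven by some $h\in\cH$, then $\rho_t$ has no atoms for almost every $t$.
\end{lemma}

\begin{proof}
Use \eqref{chain} with $p=2F_t^\eps-1$, and write $g_t^\eps=p*\eta_\eps$. Integration in time gives
\[
\int_0^TB_t(g_t^\eps)\,dt=\int_0^1(2q-1)(X_T^\eps-X_0^\eps)\,dq\le\int_0^1|X_T^\eps-X_0^\eps|\,dq.
\]
The right side is finite for $\eps=1$. It is bounded uniformly in $\eps\le1$, because
\[
\int_0^1|X_t^\eps-X_t^1|\,dq=\int_\R|F_t^\eps-F^1_t|\,dx\le(1-\eps)\Ex|\xi|.
\]
Since $|g_t^\eps|\le1$, it follows that $\int_0^TA(\rho_t,g_t^\eps)\,dt$ is bounded above uniformly in $\eps\le1$.

Now $(g_t^\eps)'=2\rho_t*\eta_{\sqrt2\eps}>0$, so all terms of $A(\rho_t,g_t^\eps)$ are nonnegative. By Fatou's lemma, $\liminf_{n}A(\rho_t,g_t^{1/n})<\infty$ for almost every $t$. An atom of $\rho_t$ of mass $a>0$ at $x$ would force
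\[
A(\rho_t,g_t^\eps)\ge ca^2(g_t^\eps)'(x)\ge\frac{ca^3}{\sqrt\pi\,\eps},
\]
which is impossible at such a time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Fix $R>0$ and let $\chi(z)=R^2(\sqrt{1+z^2/R^2}-1)$. This even function satisfies
\[
|\chi'|\le R,\qquad 0<\chi''\le1,\qquad(\chi')^2\le2\chi,
\]
and it increases to $z^2/2$ as $R\to\infty$. For each time $s$, define
\[
p(x)=\chi'\big(x-\tilde X_s^\eps(F_s^\eps(x))\big),\qquad \tilde p(x)=\chi'\big(x-X_s^\eps(\tilde F_s^\eps(x))\big),
\]
and set $g_s^\eps=p*\eta_\eps$, $\tilde g_s^\eps=\tilde p*\eta_\eps$. The maps $\tilde X^\eps_s\circ F^\eps_s$ and $X_s^\eps\circ\tilde F_s^\eps$ are smooth, odd and increasing. Hence $p,\tilde p,g^\eps_s,\tilde g^\eps_s$ are smooth, odd and bounded by $R$, and their derivatives are at most $1$. The chain rule, Fubini's theorem and \eqref{chain} give
\begin{equation}\label{energy}
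\int_0^1\chi(X_t^\eps-\tilde X_t^\eps)\,dq=\int_0^t\big(B_s(g_s^\eps)+\tilde B_s(\tilde g_s^\eps)\big)ds.
\end{equation}
By \eqref{m}, the integrand on the right is at most $2K+R\norm{h_s}_2+R\norm{\tilde h_s}_2$.

Fix a time $s$ at which this bound is finite and $\rho_s,\tilde\rho_s$ have no atoms. We drop $s$ from the notation, put $w=\chi'(X-\tilde X)$, and let $\eps\to0$ along a sequence.

\smallskip
\emph{Pointwise limits.} Since $F$ is continuous, $F^\eps\to F$ uniformly and $F(X(q))=q$. Thus $F^\eps(X(q)+\eps z)\to q$ for every $z\in\R$. If $\tilde X$ is continuous at $q$, monotonicity shows that $\tilde X^\eps(q_\eps)\to\tilde X(q)$ whenever $q_\eps\to q$. We apply bounded convergence to $g^\eps(X(q))=\Ex\,p(X(q)+\eps\xi)$, and argue in the same way for $\tilde g^\eps$. This yields
\begin{equation}\label{pointwise}
g^\eps(X(q))\to w(q),\qquad\tilde g^\eps(\tilde X(q))\to-w(q)\qquad\text{for a.e. }q.
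\end{equation}
The two terms containing $h$ and $\tilde h$ therefore have a sum that tends to $\int_0^1(h-\tilde h)w\,dq$.

\smallskip
\emph{The diffusion terms.} The bounds $p'\le1$ and $|p|\le R$ imply $\int_x^{x+1}|p'|\le2+2R$ for all $x$. Hence $(g^\eps)'=p'*\eta_\eps$ and $\bra{\rho,(g^\eps)'}=\int_0^1p'(X^\eps)\,dq$, with absolute convergence. The same holds for $\tilde p$. With $\omega=\partial_q\tilde X^\eps/\partial_qX^\eps>0$, we obtain
\[
\bra{\rho,(g^\eps)'}+\bra{\tilde\rho,(\tilde g^\eps)'}=\int_0^1\chi''(X^\eps-\tilde X^\eps)\Big(2-\omega-\frac1\omega\Big)dq\le0.
\]

\smallskip
\emph{The repulsion terms.} For real $a,b$ with $ab>0$,
\begin{equation}\label{sign}
(a-b)\Big(\frac1a-\frac1b\Big)\le0.
\end{equation}
Because there are no atoms, $X$ and $\tilde X$ are strictly increasing. By symmetry, both have the sign of $q-1/2$ for $q\ne1/2$. All difference quotients of $g^\eps$ and $\tilde g^\eps$ are at most $1$, so the reverse Fatou lemma applies. Together with \eqref{pointwise}, it gives
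\[
\limsup_{\eps\to0}\Big(\int\frac{g^\eps(x)}x\,d\rho+\int\frac{\tilde g^\eps(x)}x\,d\tilde\rho\Big)\le\int_0^1w\Big(\frac1X-\frac1{\tilde X}\Big)dq\le0.
\]
The last step uses \eqref{sign} and the fact that $w$ has the sign of $X-\tilde X$.

Write $\Delta u=u(q)-u(q')$. In the same way, the upper limit of the sum of the two double integrals is at most
\[
\int_0^1\!\!\int_0^1\Delta w\,\Big(\frac1{\Delta X}-\frac1{\Delta\tilde X}\Big)dq\,dq'\le0.
\]
Here $\Delta X\,\Delta\tilde X>0$ for $q\ne q'$, and $\Delta w$ has the sign of $\Delta X-\Delta\tilde X$ because $\chi'$ is increasing.

\smallskip
\emph{Conclusion.} The coefficients $\theta,k,c$ are nonnegative, and by Lemma~\ref{lem:atoms} these estimates hold for almost every $s$. Apply Fatou's lemma on the left of \eqref{energy} and its reverse form on the right. We find
\[
\tfrac12\norm{w_t}_2^2\le\int_0^1\chi(X_t-\tilde X_t)\,dq\le E(t):=\int_0^t\norm{h_s-\tilde h_s}_2\norm{w_s}_2\,ds.
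\]
The function $E$ is finite since $|w|\le R$, and $E'\le\norm{h_t-\tilde h_t}_2\sqrt{2E}$ almost everywhere. Differentiating $\sqrt{2E+\delta}$ and letting $\delta\downarrow0$ gives $\sqrt{2E(t)}\le\int_0^t\norm{h_s-\tilde h_s}_2\,ds$. Monotone convergence as $R\to\infty$ finishes the proof.
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lem:lower}
For each $h\in\cH$ there is a unique path $\rho^h$ that starts at $\sigma$ and is driven by $h$. Every open set $O\ni\rho^h$ satisfies
\[
\liminf_{N\to\infty}v_N^{-1}\log\Prob(\rho^{(N)}\in O)\ge-\tfrac12\norm h_\cH^2.
\]
\end{lemma}

\begin{proof}
The quantile function of $\rho_t^{(N)}$ equals $Z_i(t)$ on $I_i=(\frac12+\frac{i-1}{2N},\frac12+\frac i{2N}]$. Define the deterministic forces $u_i(t)=2N\int_{I_i}h_t\,dq$. By antisymmetry,
\begin{equation}\label{exact}
\frac1N\sum_i\int_0^Tu_i(t)\,\phi_t'(Z_i(t))\,dt=(h,G_{\rho^{(N)}}\phi)_\cH,\qquad\phi\in\cD.
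\end{equation}
By Jensen's inequality, $V_N:=\theta_N^{-1}\sum_i\int_0^Tu_i^2\,dt\le v_N\norm h^2_\cH$. Let $\Q_N$ have density
\[
D_N=\exp\Big(\theta_N^{-1/2}\sum_i\int_0^Tu_i\,db_i-\frac{V_N}2\Big)
\]
with respect to $\Prob$. By Girsanov's theorem, the processes $b_i-\theta_N^{-1/2}\int_0^\cdot u_i\,dt$ are independent Brownian motions under $\Q_N$.

The Cauchy--Schwarz inequality gives $\Q_N(\cdot)^2\le e^{V_N}\Prob(\cdot)$. Hence Lemma~\ref{lem:tight}, with $L>\norm h_\cH^2$, shows that the laws of $\rho^{(N)}$ under $\Q_N$ are tight. For $\phi\in\cD$, consider the bounded continuous function
\[
\Gamma_\phi(\rho)=\ell(\rho,\phi)-(h,G_\rho\phi)_\cH.
\]
By \eqref{ellM} and \eqref{exact}, $\Gamma_\phi(\rho^{(N)})$ is $o(1)$ plus a centered stochastic integral whose variance under $\Q_N$ is at most $T\norm{\phi'}_\infty^2/v_N$. The support of any limit law is therefore contained in each closed set $\{\Gamma_\phi=0\}$, and in $\{\rho_0=\sigma\}$. This proves that $\rho^h$ exists. It is unique by Theorem~\ref{thm:stable}, so $\Q_N(\rho^{(N)}\in O)\to1$.

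Under $\Q_N$, the variable $\log D_N$ is Gaussian with mean $V_N/2$ and variance $V_N=O(v_N)$. For $\delta>0$,
\[
\Prob(\rho^{(N)}\in O)\ge e^{-V_N/2-\delta v_N}\,\Q_N\big(\rho^{(N)}\in O,\ \log D_N\le V_N/2+\delta v_N\big),
\]
and the last probability tends to one. Letting $\delta\downarrow0$ proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
The upper bound is Lemma~\ref{lem:upper}. By Lemma~\ref{lem:Riesz}, any $\rho$ with $J_\sigma(\rho)<\infty$ equals $\rho^h$ for some $h$ with $\frac12\norm h_\cH^2=J_\sigma(\rho)$. Lemma~\ref{lem:lower} thus gives the lower bound. The lower bound and exponential tightness imply that $J_\sigma$ is good \cite[Lemma 1.2.18]{DZ}. Its only zero is the path driven by $h=0$.
\end{proof}

We now return to the Laguerre variables. Theorem~\ref{thm:LDP} is the case $\theta_N=1$, $\alpha_N=\alpha$ of the following statement.

\begin{corollary}\label{cor:general}
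Assume \textbf{A1}, with $\alpha_N>1/2$ and $\beta_N>0$. Suppose that $N^{-1}\sum_i\delta_{\theta_N\lambda_i(0)}$ converges weakly to a probability measure $\mu_0$. Then the conclusions of Theorem~\ref{thm:LDP} hold for $N^{-1}\sum_i\delta_{\theta_N\lambda_i(t)}$ at speed $N/\theta_N$, with $xf''+(\alpha-x)f'$ in \eqref{L} replaced by $\theta xf''+(k+\theta/2-x)f'$.
\end{corollary}

For example, if $\beta_NN\to\infty$ and $\alpha_N/(\beta_NN)$ has a finite limit, one can take $\theta_N=2/(\beta_NN)$. The speed is then $\beta_NN^2/2$.

\begin{proof}
Apply Theorem~\ref{thm:rho} on $[0,e^T-1]$. Put $\tau=e^t-1$, and let $\gamma_t$ be the image of $\rho_\tau$ under $x\mapsto\lambda=e^{-t}x^2/2$. The map $\rho\mapsto\gamma$ is a homeomorphism of the path spaces. By \eqref{change}, it sends $\rho^{(N)}$ to the process in the statement.

The relation $\phi(\tau,x)=f(t,\lambda)$ is a bijection between the two classes of test functions, since $x^{-1}\partial_x$ preserves smooth even functions. With $\bar\lambda=e^{-t}y^2/2$, we compute
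\begin{gather*}
e^t\partial_\tau\phi=\partial_tf-\lambda f',\qquad e^t\phi''=f'+2\lambda f'',\qquad e^t\frac{\phi'}x=f',\qquad\frac{e^t}2(\phi')^2=\lambda(f')^2,\\
\frac{e^t}2\Big[\frac{\phi'(x)-\phi'(y)}{x-y}+\frac{\phi'(x)+\phi'(y)}{x+y}\Big]=\frac{\lambda f'(\lambda)-\bar\lambda f'(\bar\lambda)}{\lambda-\bar\lambda}.
\end{gather*}
Since $d\tau=e^tdt$, these identities turn $J_\sigma(\rho)$ into $I(\gamma)$.

Finally, $I(\gamma)=0$ exactly when $\gamma_0=\mu_0$ and the part of \eqref{I} that is linear in $f$ vanishes for every $f$. This is equivalent to \eqref{MV}, because products $\zeta(t)f(x)$ span a dense set of test functions.
\end{proof}

\section{Convergence on long time intervals}

From now on $\theta_N=1$, $\alpha>1/2$ is fixed, $\beta N\to2c$, and $\nu=\nu_{\alpha,c}$.

\subsection{Beta Laguerre ensembles at high temperature}

Take $T=3$ in the definition of $\Y$, and let $\Psi(\rho)$ be the image of $\rho_1$ under $x\mapsto x^2/2$. If $Y(0)=0$, then $\Psi(\rho^{(N)})$ is the empirical measure of the $\beta$LE. Theorem~\ref{thm:rho} and the contraction principle therefore give its LDP, with the good rate function
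\begin{equation}\label{Fvar}
\cF(\mu)=\min\{J_{\delta_0}(\rho):\Psi(\rho)=\mu\}.
\end{equation}
This function depends only on $\alpha$ and $c$. By uniqueness of rate functions, it is the function $\cF$ of the introduction. The proofs below use \eqref{Fvar} and do not need the explicit form \eqref{free}. Write $\cK_\kappa=\{\cF\le\kappa\}$, which is a compact set.

\begin{lemma}\label{lem:levels}
We have $\cK_0=\{\nu\}$. For $\kappa>0$, the set $\cK_\kappa$ is the closure of $\{\cF<\kappa\}$, and it contains a point other than $\nu$.
\end{lemma}

\begin{proof}
Since $J_{\delta_0}$ has a single zero, so does $\cF$. This zero must be the limit $\nu$ of the $\beta$LE.

Let $\kappa>0$ and $\mu\in\cK_\kappa$. Write $\mu=\Psi(\rho^h)$ with $\frac12\norm h^2_\cH\le\kappa$. For $0<u<1$ we have $\cF(\Psi(\rho^{uh}))\le u^2\kappa<\kappa$. By Theorem~\ref{thm:stable}, $\Psi(\rho^{uh})\to\mu$ as $u\uparrow1$.

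For the last claim, multiply all points of the $\beta$LE by $u\in(0,1)$. The new density is at most $u^{-N\alpha-\beta N(N-1)/2}$ times the original one. The new empirical measure converges to the image $\nu^u$ of $\nu$ under $x\mapsto ux$, and $\nu^u\ne\nu$ because $\nu\ne\delta_0$. The large deviation upper bound for small closed balls around $\nu^u$ gives $\cF(\nu^u)\le(\alpha+c)\log(1/u)$. This is less than $\kappa$ when $u$ is close to $1$.
\end{proof}

The next lemma says that at large times the process has the deviations of the ensemble. Here it matters that Theorem~\ref{thm:rho} needs only weak convergence of the initial data, since $o(N)$ particles may still be arbitrarily far away.

\begin{lemma}\label{lem:memory}
Let $\cK\subset\cP(\R_{\ge0})$ be compact and let $a>0$. In each case below there is $S\ge1$ such that the bound holds for all $N\ge S$, all $t\ge S$, and all initial data with $d(\mu_0^{(N)},\cK)\le1/S$.
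\begin{itemize}
\item[\rm(i)] If $C$ is closed and $a<\inf_C\cF$, then
\[
\Prob\big(\mu^{(N)}_{t+s}\in C\text{ for some }s\in[0,1/N]\big)\le e^{-aN}.
\]
\item[\rm(ii)] If $O$ is open and $a>\inf_O\cF$, then $\Prob(\mu_t^{(N)}\in O)\ge e^{-aN}$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that one assertion fails. Then its bound is violated along sizes $N_n\uparrow\infty$, times $t_n\to\infty$, and initial measures whose distance to $\cK$ tends to zero. These initial measures form a tight sequence.

The process $e^{-t_n/2}Y(e^{t_n}\,\cdot)$ again solves \eqref{Dunkl}. Let $\hat\rho^{\,n}$ be its symmetrized empirical measure process. By tightness, $\hat\rho^{\,n}_0\to\delta_0$. Theorem~\ref{thm:rho} shows that $\hat\rho^{\,n}$ satisfies the LDP at speed $N_n$ with rate function $J_{\delta_0}$.

By \eqref{change}, $\mu^{(N_n)}_{t_n+s}=\Psi_{n,s}(\hat\rho^{\,n})$ for $0\le s\le1$, where $\Psi_{n,s}(\rho)$ is the image of $\rho_{e^s-e^{-t_n}}$ under $x\mapsto e^{-s}x^2/2$. These maps satisfy
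\begin{equation}\label{cc}
\Psi_{n_j,s_j}(\rho^j)\to\Psi(\rho)\quad\text{whenever }n_j\to\infty,\ s_j\to0,\ \rho^j\to\rho.
\end{equation}

In case (i), let $C_m$ be the closure of $\bigcup_{n\ge m}\bigcup_{s\le1/N_n}\Psi_{n,s}^{-1}(C)$. These sets decrease, and by \eqref{cc} their intersection lies in $\Psi^{-1}(C)$. Since $J_{\delta_0}$ is good, $\lim_m\inf_{C_m}J_{\delta_0}\ge\inf_C\cF>a$. The upper bound for $C_m$, with $m$ large, gives a contradiction.

In case (ii), choose $\rho$ with $\Psi(\rho)\in O$ and $J_{\delta_0}(\rho)<a$. By \eqref{cc}, some open neighborhood $U$ of $\rho$ satisfies $\Psi_{n,0}(U)\subset O$ for all large $n$. The lower bound for $U$ gives a contradiction.
\end{proof}

\subsection{The maximal error}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Theorem~\ref{thm:LDP} gives existence and uniqueness of $(\mu_t)$. A good rate function has a positive infimum on every closed set that avoids its zeros. Thus the Borel--Cantelli lemma gives, for each fixed $S$,
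\begin{equation}\label{finite}
\sup_{t\le S}d(\mu_t^{(N)},\mu_t)\to0\quad\text{almost surely.}
\end{equation}
Apply Lemma~\ref{lem:memory}(i) with $\cK=\{\mu_0\}$ and $C=\{\mu:d(\mu,\nu)\ge\eps\}$, and let $N\to\infty$ with $t$ fixed. This shows that $d(\mu_t,\nu)\le\eps$ for all large $t$. Hence $\mu_t\to\nu$.

\smallskip
\emph{The upper limit.} Fix $\eps>0$ and let $C=\{\mu:d(\mu,\cK_\kappa)\ge\eps\}$. Since $\cF$ is good, we can choose $a$ with $\kappa<a<\inf_C\cF$. Lemma~\ref{lem:memory}(i) and a union bound give $S(\eps)$ such that, for large $N$,
\begin{equation}\label{confine}
\Prob\big(d(\mu_t^{(N)},\cK_\kappa)\ge\eps\text{ for some }t\in[S(\eps),T_N]\big)\le(NT_N+1)e^{-aN}.
\end{equation}
The right side is summable in $N$. Enlarge $S(\eps)$ so that also $d(\mu_t,\nu)\le\eps$ for $t\ge S(\eps)$. Together with \eqref{finite}, this shows that the upper limit in \eqref{limit} is almost surely at most $r(\kappa)+2\eps$. Since $r(0)=0$, the case $\kappa=0$ is proved.

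\smallskip
\emph{The lower limit.} Let $\kappa>0$ and $O=\{\mu:d(\mu,\nu)>r(\kappa)-\eps\}$. By Lemma~\ref{lem:levels}, we can choose $a'$ with $\inf_O\cF<a'<\kappa$. Let $S'$ be given by Lemma~\ref{lem:memory}(ii) for $O$, $a'$ and $\cK=\cK_\kappa$. Put
\[
S=\max\{S(\eps),S(1/S')\},\qquad t_j=S+jS',\qquad n_N=\lfloor(T_N-S)/S'\rfloor.
\]
For large $N$, the Markov property at the times $t_j$ gives
\[
\Prob\Big(d(\mu_{t_j}^{(N)},\cK_\kappa)\le\frac1{S'}\text{ and }\mu_{t_j}^{(N)}\notin O\text{ for all }0\le j\le n_N\Big)\le(1-e^{-a'N})^{n_N}.
\]
This is summable, because $n_N=e^{\kappa N+o(N)}$ and $a'<\kappa$. Combine it with \eqref{confine}, applied with $1/S'$ in place of $\eps$. Almost surely, for all large $N$, there is $t_j\in[S,T_N]$ with $\mu_{t_j}^{(N)}\in O$. At that time $d(\mu^{(N)}_{t_j},\mu_{t_j})\ge r(\kappa)-2\eps$. Letting $\eps\to0$ along a sequence proves \eqref{limit}.

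\smallskip
Lemma~\ref{lem:levels} gives $r(\kappa)>0$ for $\kappa>0$. Finally, let $T_N\ge1$ be arbitrary. If $\log T_N=o(N)$, apply \eqref{limit} to $T_N+N$. Otherwise $T_N\ge e^{\kappa N}$ along a subsequence for some $\kappa>0$, and \eqref{limit} applied to $e^{\kappa N}$ rules out convergence to zero in probability.
\end{proof}

\appendix

\section{Smoothed quantile functions}

\begin{lemma}\label{lem:smooth}
Let $\rho$ be driven by $h\in\cH$, and let $\eps>0$. For every $q\in(0,1)$, the map $t\mapsto X_t^\eps(q)$ is absolutely continuous. Its derivative is integrable on $[0,T]\times(0,1)$ and satisfies \eqref{chain} for almost every $t$.
\end{lemma}

\begin{proof}
Testing with products $\zeta(t)\psi(y)$ shows that
\[
\bra{\rho_t-\rho_0,\psi}=\int_0^tB_s(\psi')\,ds
\]
for even $\psi\in C_c^\infty(\R)$. A cutoff extends this to even Schwartz functions. Let $\Phi_\eps$ be the distribution function of $\eps\xi$, and take
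\[
\psi_x(y)=\tfrac12\big(\Phi_\eps(x-y)+\Phi_\eps(x+y)-1\big).
\]
By symmetry, $F_t^\eps(x)=\frac12+\bra{\rho_t,\psi_x}$. With $j_t(x)=-B_t(\psi_x')$, we get
\[
F_t^\eps(x)-F_0^\eps(x)=-\int_0^tj_s(x)\,ds.
\]
Since $-\psi_x'(y)=\frac12(\eta_\eps(x-y)-\eta_\eps(x+y))$, the representation \eqref{m} gives
\begin{equation}\label{jbound}
\norm{j_t}_{L^1(\R)}+\norm{j_t}_\infty+\norm{j_t'}_\infty\le C_\eps(1+\norm{h_t}_2).
\end{equation}
It also gives, by Fubini's theorem, $\int p\,j_t\,dx=B_t(p*\eta_\eps)$ for every bounded odd Borel function $p$, whenever $\norm{h_t}_2<\infty$.

Fix $q$ and write $x(t)=X_t^\eps(q)$. The density $\rho_t^\eps(x)$ is positive and jointly continuous. Hence $x(t)$ is continuous, and the density has a positive lower bound on $[0,T]\times[\min x,\max x]$. Since $F_t^\eps(x(t))=q=F_s^\eps(x(s))$, we have
\[
\int_{x(s)}^{x(t)}\rho_t^\eps(y)\,dy=\int_s^tj_u(x(s))\,du.
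\]
With \eqref{jbound}, this proves absolute continuity.

Let $s$ be a Lebesgue point of both $u\mapsto\norm{h_u}_2$ and $u\mapsto j_u(x(u))$. By the bound on $j_u'$, replacing $x(s)$ by $x(u)$ on the right changes it by $o(|t-s|)$. Dividing by $t-s$, we conclude that
\[
\partial_tX_t^\eps(q)=\frac{j_t(X^\eps_t(q))}{\rho^\eps_t(X_t^\eps(q))}\quad\text{for a.e. }t.
\]
The substitution $q=F_t^\eps(x)$ now yields $\int_0^1|\partial_tX_t^\eps|\,dq=\norm{j_t}_{L^1(\R)}$ and $\int_0^1p(X_t^\eps)\partial_tX_t^\eps\,dq=\int p\,j_t\,dx$. Both remaining claims follow.
\end{proof}

\section{Exponential tightness}

\begin{lemma}\label{lem:tight}
Assume \textbf{A1} and \textbf{A2}. There is $C<\infty$ such that, for every $L\ge1$, some compact set $\Y_L\subset\Y$ satisfies $\Prob(\rho^{(N)}\notin\Y_L)\le Ce^{-Lv_N}$ for all $N$.
\end{lemma}

\begin{proof}
Choose $K'$ with $|A_N(\rho,g)|\le K'\norm{g'}_\infty$ for all $N$, and note that $\inf_Nv_N>0$. Let $\psi\in C_c^\infty(\R)$ be even. By \eqref{Ito} and the exponential inequality for continuous martingales,
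\begin{equation}\label{osc}
\Prob\Big(\sup_{s\le t\le s+\delta}|\bra{\rho_t^{(N)}-\rho_s^{(N)},\psi}|>K'\delta\norm{\psi''}_\infty+a\Big)\le2\exp\Big(-\frac{v_Na^2}{2\delta\norm{\psi'}_\infty^2}\Big).
\end{equation}

First take $s=0$, $\delta=T$, $a=1/n$ and $\psi=\zeta(\cdot/R)$, where $\zeta$ is smooth and even with $1_{[-1,1]}\le\zeta\le1_{[-2,2]}$. The initial measures are tight. Hence, for a large enough $R=R_n$, the condition
\begin{equation}\label{c1}
\sup_{t\le T}\rho_t(\{|x|>2R_n\})\le3/n
\end{equation}
fails for $\rho^{(N)}$ with probability at most $2e^{-nLv_N}$, for every $N$.

Next let $(\psi_m)$ be even functions in $C_c^\infty(\R)$ that are uniformly dense among the even continuous functions vanishing at infinity. Cover $[0,T]$ by $\lceil T/\delta\rceil$ intervals of length $\delta$, and apply \eqref{osc} on each with $a=1/(6n)$. For a small enough $\delta=\delta_{m,n}$, the condition
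\begin{equation}\label{c2}
\sup_{|t-s|\le\delta_{m,n}}|\bra{\rho_t-\rho_s,\psi_m}|\le1/n
\end{equation}
fails for $\rho^{(N)}$ with probability at most $e^{-(m+n)Lv_N}$, for every $N$.

Let $\Y_L$ be the closed set of paths satisfying \eqref{c1} and \eqref{c2} for all $m,n\ge1$. By Prokhorov's theorem, these paths take values in one compact subset of $\cP_{\rm sym}$. They are equicontinuous for the metric $\sum_m2^{-m}\min\{1,|\bra{\rho-\tilde\rho,\psi_m}|\}$, which induces the weak topology. Thus $\Y_L$ is compact by the Arzel\`a--Ascoli theorem. Summing the failure probabilities proves the bound.
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{ABMV} Allez, R., Bouchaud, J.P., Majumdar, S.N., Vivo, P.: Invariant $\beta$-Wishart ensembles, crossover densities and asymptotic corrections to the Mar\v cenko--Pastur law. J. Phys. A \textbf{46}, 015001 (2013)

\bibitem{BO} Berman, R.J., \"Onnheim, M.: Propagation of chaos for a class of first order models with singular mean field interactions. SIAM J. Math. Anal. \textbf{51}, 159--196 (2019)

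\bibitem{BDF} Budhiraja, A., Dupuis, P., Fischer, M.: Large deviation properties of weakly interacting processes via weak convergence methods. Ann. Probab. \textbf{40}, 74--102 (2012)

\bibitem{CDG} Cabanal Duvillard, T., Guionnet, A.: Large deviations upper bounds for the laws of matrix-valued processes and non-communicative entropies. Ann. Probab. \textbf{29}, 1205--1261 (2001)

\bibitem{CFP} Carrillo, J.A., Ferreira, L.C.F., Precioso, J.C.: A mass-transportation approach to a one dimensional fluid mechanics model with nonlocal velocity. Adv. Math. \textbf{231}, 306--327 (2012)

\bibitem{CL} C\'epa, E., L\'epingle, D.: Diffusing particles with electrostatic repulsion. Probab. Theory Related Fields \textbf{107}, 429--449 (1997)

\bibitem{DG} Dawson, D.A., G\"artner, J.: Large deviations from the McKean--Vlasov limit for weakly interacting diffusions. Stochastics \textbf{20}, 247--308 (1987)

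\bibitem{DG2} Dawson, D.A., G\"artner, J.: Large deviations, free energy functional and quasi-potential for a mean field model of interacting diffusions. Mem. Amer. Math. Soc., no.~398 (1989)

\bibitem{DZ} Dembo, A., Zeitouni, O.: Large Deviations Techniques and Applications, 2nd edn. Springer (1998)

\bibitem{Demni} Demni, N.: Radial Dunkl processes: existence, uniqueness and hitting time. C. R. Math. Acad. Sci. Paris \textbf{347}, 1125--1128 (2009)

\bibitem{Fontbona} Fontbona, J.: Uniqueness for a weak nonlinear evolution equation and large deviations for diffusing particles with electrostatic repulsion. Stochastic Process. Appl. \textbf{112}, 119--144 (2004)

\bibitem{FW} Freidlin, M.I., Wentzell, A.D.: Random Perturbations of Dynamical Systems, 3rd edn. Springer (2012)

\bibitem{GZ19} Garc\'ia-Zelada, D.: A large deviation principle for empirical measures on Polish spaces: application to singular Gibbs measures. Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{55}, 1377--1401 (2019)

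\bibitem{GLM} Guillin, A., Le Bris, P., Monmarch\'e, P.: On systems of particles in singular repulsive interaction in dimension one: log and Riesz gas. arXiv:2204.10653

\bibitem{GH} Guionnet, A., Huang, J.: Large deviations asymptotics of rectangular spherical integral. arXiv:2106.07146

\bibitem{GZ} Guionnet, A., Zeitouni, O.: Large deviations asymptotics for spherical integrals. J. Funct. Anal. \textbf{188}, 461--515 (2002); addendum, \textbf{216}, 230--241 (2004)

\bibitem{KOV} Kipnis, C., Olla, S., Varadhan, S.R.S.: Hydrodynamics and large deviation for simple exclusion processes. Comm. Pure Appl. Math. \textbf{42}, 115--137 (1989)

\bibitem{LW} Liu, W., Wu, L.: Large deviations for empirical measures of mean-field Gibbs measures. Stochastic Process. Appl. \textbf{130}, 503--520 (2020)

\bibitem{McCann} McCann, R.J.: A convexity principle for interacting gases. Adv. Math. \textbf{128}, 153--179 (1997)

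\bibitem{NTT1} Nakano, F., Trinh, H.D., Trinh, K.D.: Limit theorems for moment processes of beta Dyson's Brownian motions and beta Laguerre processes. arXiv:2103.09980

\bibitem{NTT2} Nakano, F., Trinh, H.D., Trinh, K.D.: Classical beta ensembles and related eigenvalues processes at high temperature and the Markov--Krein transform. arXiv:2412.01015

\bibitem{Pesce} Pesce, V.: Large deviations for mean field particle systems via analysis on spaces of measures. arXiv:2610.06333

\bibitem{RV} R\"osler, M., Voit, M.: Markov processes related with Dunkl operators. Adv. in Appl. Math. \textbf{21}, 575--643 (1998)

\bibitem{TT-static} Trinh, H.D., Trinh, K.D.: Beta Laguerre ensembles in global regime. arXiv:1907.12267

\bibitem{TT} Trinh, H.D., Trinh, K.D.: Beta Laguerre processes in a high temperature regime. arXiv:2004.14613

\end{thebibliography}
\end{document}
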